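# What Does the Server Learn from In-Client Conflict Resolution? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-objective alignment, each of $C$ clients can merge its $M$ objective gradients locally and upload one $d$-dimensional update. If these updates are also securely aggregated, the server sees only their sum, and the individual objectives appear well hidden. We determine when they are. For generic smooth objectives, with no parametric assumption, the aggregate near a single model determines every client's update whenever $d>CM$. This threshold is sharp: recovery is generically impossible when $C\ge2$ and $M\le d\le CM$. The result assumes exact one-step updates and covers multiple-gradient descent (MGDA) with interior weights, including the regularized, trace-normalized and preference-guided rules of FIRM. With FIRM's fixed regularizer, the objective gradients themselves are determined up to an unavoidable symmetry, which for two objectives merely swaps their names. For low-rank adapters we also give an explicit procedure. It broadcasts $4C(M-1)+1$ parameterizations of one unchanged policy and recovers every client's differences between objective gradients, up to the same symmetry. This number of rounds is optimal within a constant factor for such broadcasts.

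## 1 Introduction

Aligning a language model with several objectives requires a rule for combining conflicting gradients. In federated training, the rule can run at the server (Yang et al., 2023; Askin et al., 2025) or at the clients. FIRM (Anonymous, 2027) takes the second route: each client solves a regularized MGDA problem (Désidéri, 2012) and uploads one vector. Besides the saving in communication, its authors note that objective-specific gradients and reward models need not be disclosed (their Appendix A.3.1). Secure aggregation (Bonawitz et al., 2017) can conceal even the single upload. This suggests a question: *Does the sum of locally resolved updates hide the objectives that produced it?*

For fixed weights and one local step, it does. Adding a function to one client's objective and subtracting it from another's changes nothing that the server sees. The same holds when all $M$ gradients are securely aggregated for a server-side solver. In-client weights, however, depend on each client's own gradients. We show that this dependence makes the terms of the sum distinguishable.

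The server observes $d$ functions of the model parameters, and there are $CM$ unknown objective functions. Recovery turns out to be possible as soon as the first number exceeds the second.

We make three contributions: 1) For $d>CM$, we prove that finitely many derivatives of the aggregate at one point generically determine the unordered list of client updates. For FIRM, they also determine the objective gradients up to symmetry. 2) For $C\ge 2$ and $M\le d\le CM$, we construct different client updates with exactly the same aggregate on an open set. 3) For LoRA (Hu et al., 2022), we recover each client's gradient differences in $\Theta(CM)$ rounds, independently of $d$. In all three results, every client participates and receives the same broadcast.

**Additional Related Work.** Appendix A compares these results with earlier attacks and identification theorems and credits the methods we use.

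## 2 Problem Formulation

Client $c\in[C]$ has a smooth vector objective $\mathbf J^c=(J^{1,c},\dots,J^{M,c})^\top$ on an open subset of $\mathbb R^d$, with $M\ge2$. We call $(\mathbf J^c)_c$ a *profile*. Write

$$A_c=[\nabla J^{1,c},\dots,\nabla J^{M,c}],\qquad G_c=A_c^\top A_c,\qquad g_c=A_c\lambda(G_c),$$

where $\lambda$ is a public weighting rule. Set $m=M-1$, $N=Cm$ and $H=\mathbf 1^\perp$. Let $E\in\mathbb R^{M\times m}$ have orthonormal columns spanning $H$.

FIRM minimizes $\lambda^\top(G+bI)\lambda$ over the simplex, where $b=\beta/2>0$. When the minimizer is interior, which is the regime reported in FIRM's experiments,

$$\lambda(G)=\frac{(G+bI)^{-1}\mathbf 1}{\mathbf 1^\top(G+bI)^{-1}\mathbf 1}.\tag{1}$$

**The Server's View.** The server chooses a broadcast $\theta$. Each client takes one step $\theta+\alpha g_c(\theta)$ with exact gradients, and the server receives the uniform average. It therefore observes

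$$\omega(\theta)=\sum_{c=1}^C g_c(\theta).$$

The *$k$-jet* $j^k\omega(\theta)$ lists the derivatives of $\omega$ of order at most $k$ at $\theta$. A property of finitely many variables is *generic* if it holds outside a proper algebraic subset.

**Definition 2.1 (Mean and conflict matrix).** The mean gradient of client $c$ is $f_c=A_c\mathbf 1/M$. With $D_c=A_cE$, its *conflict matrix* is $S_c=D_cD_c^\top$.

Under (1), write $\lambda=\mathbf 1/M+Et$. Optimality gives $D_c^\top g_c+bt=0$, and hence

$$g_c=(I+S_c/b)^{-1}f_c.\tag{2}$$

The pair $(f_c,S_c)$ determines $A_c$ up to $A_c\mapsto A_cO$, where $O$ is orthogonal and $O\mathbf 1=\mathbf 1$. By (2), this symmetry cannot be removed. For $M=2$ it swaps the objectives, and $S_c$ determines $\pm(\nabla J^{1,c}-\nabla J^{2,c})$.

## 3 A Recovery Algorithm for LoRA

LoRA adds products $\theta_+\theta_-$ to frozen weight matrices. Collect all left factors in one coordinate block and all right factors in another, and put

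$$W_s=\operatorname{diag}(sI,s^{-1}I).$$

For $s>0$, the parameters $W_s^{-1/2}\theta$ represent the same policy as $\theta$. Any objective that depends only on the merged weights therefore satisfies $\nabla J(W_s^{-1/2}\theta)=W_s^{1/2}\nabla J(\theta)$.

The rescaling does change the Gram matrices. Under (1), the server can evaluate

$$\Psi(s):=W_s^{-1/2}\omega(W_s^{-1/2}\theta)=\sum_c\Big[f_c-D_c(D_c^\top W_sD_c+bI)^{-1}D_c^\top W_sf_c\Big].\tag{3}$$

This is a rational function of $s$. Generically, each client contributes its own $2m$ poles.

**Algorithm 1: Recovery by rescaling**

1. Choose distinct $s_0,\dots,s_{4N}$ near $1$, and obtain each $\Psi(s_i)$ with one broadcast.
2. Solve $a(s_i)\Psi(s_i)=\mathbf n(s_i)$ by linear least squares. Here $a$ is monic of degree $2N$, and $\mathbf n$ is a vector polynomial of degree at most $2N$.
3. For each complex root $z$ of $a$, compute the residue $r_z=\mathbf n(z)/a'(z)$.
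4. Select $N$ residues by QR with column pivoting. Expand each other residue in this basis by least squares. Its $m$ largest coefficients in modulus mark a group of $m$ basis residues.
5. For each group, form $V=[r_z]$ and $\widehat V=[W_zr_z]$, and output
$$S=-b\,V(V^\top\widehat V)^{-1}V^\top.\tag{4}$$

Transposes are taken without complex conjugation.

## 4 Theoretical Analysis

### 4.1 Setup and Assumptions

For a weighting rule $\lambda$, define the symmetric bilinear map

$$\Lambda_G(x,v)=\frac{d}{ds}\Big|_{s=0}\lambda\big(G+s(xv^\top+vx^\top)\big).$$

**Assumption 4.1 (Responsive rule).** The rule $\lambda$ is a real rational function of the symmetric matrix $G$, and $\mathbf 1^\top\lambda=1$. At some $G_0$ in its domain, the kernel of $\Lambda_{G_0}(\mathbf 1,\cdot)$ is exactly $\mathbb R\mathbf 1$.

Fixed weights violate this assumption. Lemma B.1 verifies it for the interior formulas of MGDA and of FIRM's regularized, trace-normalized and preference-guided rules.

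A profile is *admissible* at $\theta$ if the rule's denominator is nonzero at every $G_c(\theta)$ and the clients follow the rule near $\theta$. For FIRM it suffices that the weights at $\theta$ are positive.

Define the *response matrix* $P_c$ by

$$P_c\xi=A_c\Lambda_{G_c}(A_c^\top\xi,\mathbf 1).$$

Thus $I+P_c$ is the derivative of $g_c$ when a common vector is added to all of the client's gradients.

### 4.2 Main Results

**Theorem 4.2 (Recovery above the threshold).** *Suppose Assumption 4.1 holds and $d>CM$. There are an integer $k$ and polynomials $p,q$, depending only on $(\lambda,d,C,M)$, with the following properties.*

*(a) Every smooth profile admissible at $\theta$ satisfies*

$$q(j^k\omega)\prod_{c=1}^C\big(z-u^\top g_c-\langle Z,P_c\rangle\big)=p(j^k\omega;z,u,Z)\tag{5}$$

*at $\theta$, identically in $z\in\mathbb R$, $u\in\mathbb R^d$ and $Z\in\mathbb R^{d\times d}$.*

*(b) For a generic $(k+1)$-jet of the profile, $q(j^k\omega)\ne0$.*

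*Whenever $q(j^k\omega)\neq0$, factoring (5) gives the multiset $\{(g_c,P_c)\}_c$. Under FIRM's rule (1), it also gives $\{(f_c,S_c)\}_c$.*

**Theorem 4.3 (Failure at and below the threshold).** *Suppose Assumption 4.1 holds, $C\ge2$ and $M\le d\le CM$. Take an admissible analytic profile with generic $2$-jet at $\theta$. There is another admissible analytic profile with the same aggregate on a neighborhood of $\theta$, the same weights at $\theta$, and a different multiset $\{g_c(\theta)\}_c$.*

**Interpretation of the Threshold.** Identity (5) holds for all admissible profiles, and the condition $q\ne0$ involves only the aggregate. Once it holds, every smooth admissible explanation of the observations has the same client updates. The regularizer is what exposes the gradients themselves: by (2), $I+P_c=(I+S_c/b)^{-1}$. Without regularization, $I+P_c$ is a projection and reveals only the column space of $D_c$.

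**Corollary 4.4 (Reward disclosure).** *Consider rule (1) with $d>CM$. Let $\pi_\theta(y)\propto e^{\theta^\top\phi(y)}$ on a finite response set, and let $\mathbf J^c=\sum_y\pi_\theta(y)\mathbf r_c(y)$. Suppose the features are distinct and no nonzero polynomial of degree at most $k+1$ vanishes on all of them. Among reward tables with interior weights at $\theta$, almost every table is determined by $\omega$ near $\theta$, up to the order of the clients and*

$$\mathbf r_c\mapsto O_c\mathbf r_c+\text{constant},\qquad O_c^\top O_c=I,\quad O_c\mathbf 1=\mathbf 1.$$

LoRA objectives are invariant under rescaling, so their jets need not be generic and they require a separate result. Let $\mathcal T$ be the row space of the Jacobian at $\theta$ of the map from adapter factors to merged weights. All objective gradients lie in $\mathcal T$.

**Theorem 4.5 (Round complexity for LoRA).** *Consider FIRM with $b>0$ and interior weights at $\theta$. Suppose some adapter has full-rank factors of sizes $n_1\times r$ and $r\times n_2$, with $r(\min(n_1,n_2)-r)\ge N$.*

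*(a) For generic gradients in $\mathcal T^{CM}$, Algorithm 1 returns $\{S_c\}_c$ exactly from $4N+1$ rounds.*

*(b) Fix such an instance and its probes. If clients take $K$ local steps with gradient errors at most $\nu$, and the server divides their displacements by $\alpha K$, the output error is $O(\alpha K+\nu)$ as $\alpha K+\nu\to0$.*

*(c) Any deterministic adaptive procedure that uses broadcasts $W_s^{-1/2}\theta$ and recovers $\{S_c\}_c$ throughout a nonempty open subset of $\mathcal T^{CM}$ needs at least $N/2$ rounds.*

**Proof Sketch.** For Theorem 4.2, we compare two generic profiles with the same aggregate. The first can vary through $CM$ arbitrary functions, so the leading part of the linearized equality must have a kernel of dimension at least $CM$. When $d>CM$, this forces the response matrices, and then the updates, to agree client by client. A field-theoretic argument turns this uniqueness into (5). When $d\le CM$, the equality can instead be written as an evolution equation and solved from altered initial data. Theorem 4.5 rests on the partial fractions of (3). Complete proofs are in Appendices B–E.

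## 5 A Worked Example

Take $C=M=2$, $b=5$, and two blocks of two coordinates. Let

$$D_1=(1,0,2,0)^\top,\qquad D_2=(1,1,1,1)^\top,\qquad f_1=f_2=(0,0,1,0)^\top.$$

Both clients have interior weights near $s=1$, and

$$\Psi(s)=(0,0,2,0)^\top-\frac{2D_1}{(s+1)(s+4)}-\frac{D_2}{(2s+1)(s+2)}.$$

At $z=-1$, the residue is $r=-\tfrac23D_1$ and $r^\top W_zr=-\tfrac{20}9$, so (4) returns $D_1D_1^\top$. At $z=-2$, the residue is $r=\tfrac13D_2$ and $r^\top W_zr=-\tfrac59$, so (4) returns $D_2D_2^\top$. With fixed weights, $\Psi$ would be constant.

## 6 Conclusion

In-client conflict resolution uploads $M$ times fewer numbers than sending all objective gradients. Under secure aggregation, however, it can reveal much more. The summed gradients disclose only the global objectives, while the summed resolved updates generically separate the clients once $d>CM$.

**Limitations.** The server chooses its broadcasts, and it recovers an unordered list without client identities. Theorems 4.2 and 4.3 are local and concern exact one-step updates. We give no explicit bound on $k$, so Theorem 4.2 is not an efficient attack. Algorithm 1 is explicit, but it uses the unnormalized rule (1) and recovers only the conflict matrices. Its stability constant depends on the instance and may be very large. We have run no language-model experiments.

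## A Related Work

**1) Attacks on Secure Aggregation.** Individual updates have been isolated using inconsistent broadcasts (Pasquini et al., 2022), changing participation with side information (Lam et al., 2021), and server-controlled clients (Boenisch et al., 2023). Kariyappa et al. (2023) recover inputs by exploiting fully connected layers. Theorem 4.2 uses none of these resources. In its observation model, separating arbitrary clients with fixed weights is impossible.

**2) Identification of Multiple Objectives.** The closest nonparametric theory is that of Chiappori and Ekeland (2009), who study efficient group behavior with unknown Pareto weights. Individual preferences are not identified in their general model, and they obtain identification through exclusion restrictions. Here a known weighting rule suffices, with no such restriction. Gebken and Peitz (2021) fit objectives from a finite basis to Pareto-critical data. Drago et al. (2026) identify vector rewards from comparisons and find a similar orthogonal ambiguity. We know of no earlier identification theorem or dimension threshold for sums of MGDA updates.

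**3) Methods.** Expressing identifiability through differential algebra follows Ljung and Glad (1994) and Hong et al. (2020), who treat finitely many parameters of ordinary differential equations. Linearization by Kähler differentials is due to Johnson (1969), and Lemma B.3 is a standard type of growth estimate. Comparing the linearizations of two decompositions is inspired by tangent-space criteria for tensors (Chiantini and Ottaviani, 2012). Rational interpolation is classical. LoRA's reparameterization symmetry is well known, and Chen et al. (2026) discuss its role in aggregation.

## B Technical Foundations

### B.1 Responsive Rules

**Lemma B.1.** *Let $\Sigma$ be positive diagonal and $b\ge0$. Let $b(G)$ be either $b$ or $b\operatorname{tr}(G)/M$. The normalized rule $\lambda\propto(G+b(G)\Sigma)^{-1}\mathbf 1$ satisfies Assumption 4.1.*

*Proof.* At $G_0=\Sigma$ we have $\Sigma\lambda\in\mathbb R\mathbf 1$. Differentiating $(G+b(G)\Sigma)\lambda\in\mathbb R\mathbf 1$ in direction $x\mathbf 1^\top+\mathbf 1x^\top$ gives

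$$(1+b(\Sigma))\Sigma\dot\lambda+x\in\mathbb R\mathbf 1,\qquad \mathbf 1^\top\dot\lambda=0.$$

If $\dot\lambda=0$, then $x\in\mathbb R\mathbf 1$. If $x\in\mathbb R\mathbf 1$, then $\dot\lambda^\top\Sigma\dot\lambda=0$, so $\dot\lambda=0$. □

**Lemma B.2.** *Under Assumption 4.1, for generic $G$, the map $\Lambda_G(\cdot,\mathbf 1)$ has image $H$. Its kernel is spanned by a vector $x^0$ for which $\Lambda_G(x^0,\cdot)$ maps $\lambda(G)^\perp$ onto $H$.*

*Proof.* The map takes values in $H$ and has rank $m$ at $G_0$, hence generically. Cramer's rule gives a rational kernel vector $x^0(G)$ with $x^0(G_0)=\mathbf 1$. So $\Lambda_G(x^0,\cdot)$ also has rank $m$ at $G_0$, hence generically. Its kernel is then spanned by $\mathbf 1$, and $\lambda^\perp$ is complementary to this kernel. □

### B.2 Counting Free Functions

Let $\mathcal F\supset\mathbb R$ be a field with commuting $\mathbb R$-linear derivations $\partial_1,\dots,\partial_d$. A tuple in $\mathcal F$ is *free* if its derivatives of all orders are algebraically independent over $\mathbb R$.

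Let $\delta:\mathcal F\to\Omega_{\mathcal F/\mathbb R}$ be the universal derivation. We use three standard facts, valid in characteristic zero (Johnson, 1969; Kolchin, 1973).

- **(F1)** The $\partial_i$ extend to commuting operators on $\Omega_{\mathcal F/\mathbb R}$ that obey the Leibniz rule and commute with $\delta$. Algebraically independent elements have $\mathcal F$-linearly independent differentials.
- **(F2)** A tensor product of two extensions of a field has no nonzero nilpotent elements.
- **(F3)** A radical differential ideal is an intersection of prime differential ideals.

**Lemma B.3.** *Suppose $\ell$ of the elements $x_1,\dots,x_n\in\mathcal F$ form a free tuple, and $\sum_iB_i\,\partial_i\delta x=0$ for matrices $B_i$ over $\mathcal F$. Then the symbol $\sum_i\xi_iB_i$ has kernel dimension at least $\ell$ for every $\xi\in\mathcal F^d$.*

*Proof.* Let $\rho$ be the largest rank of the symbol. A nonzero polynomial over $\mathcal F$ cannot vanish on $\mathbb R^d$, so $\rho$ is attained at a real $\xi$. After a real linear change of the derivations, $B_1$ has rank $\rho$.

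Reorder the variables and row-reduce. For $j\le\rho$, the relations now express $\partial_1\delta x_j$ through the $\partial_1\delta x_l$ with $l>\rho$ and the $\partial_i\delta x_l$ with $i\ge2$.

Differentiate these expressions and induct on the number of occurrences of $\partial_1$. The derivatives of $\delta x$ of order at most $t$ are then spanned by two families, both of order at most $t$: all derivatives of the last $n-\rho$ components, and the $\partial_1$-free derivatives of the first $\rho$. By (F1),

$$\ell\binom{t+d}{d}\le(n-\rho)\binom{t+d}{d}+\rho\binom{t+d-1}{d-1}.$$

Divide by $\binom{t+d}{d}$ and let $t\to\infty$ to obtain $\ell\le n-\rho$. □

## C Main Proof

### C.1 Uniqueness for Free Profiles

**Proposition C.1.** *Suppose Assumption 4.1 holds and $d>CM$. If $J,J'\in\mathcal F^{CM}$ are each free and have the same aggregate, then $(g'_c,P'_c)=(g_c,P_c)$ for all $c$ after relabeling the clients.*

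*Proof.* All linear algebra is over $\mathcal F$, and $\perp$ denotes the annihilator under the standard pairing. No positivity is used. Primes refer to $J'$. Write $\lambda_c=\lambda(G_c)$ and $\Lambda_c=\Lambda_{G_c}$, and define

$$U_c=A_cH,\qquad \bar A_c=A_c-g_c\mathbf 1^\top,\qquad R_c(\xi)y=A_c\Lambda_c(A_c^\top\xi,\bar A_c^\top y).$$

By freeness, the $CM$ columns of $[A_1,\dots,A_C]$ are independent and every $G_c$ is generic. Thus $U=\bigoplus_cU_c$ has dimension $N$. The column space of $\bar A_c$ is $U_c$, and that of $\bar A_c^\top$ is $\lambda_c^\perp$. Lemma B.2 gives the following for both profiles.

- **(N1)** $P_c$ has image $U_c$. Its row space lies in the column space of $A_c$, so the row spaces of the $P_c$ are independent.
- **(N2)** The row and column spaces of $R_c(\xi)$ lie in $U_c$. There is $\xi_c$ with $P_c\xi_c=0$, $\operatorname{rank}R_c(\xi_c)=m$, and $A_e^\top\xi_c=0$ for $e\ne c$.

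For (N2), choose $\xi_c$ so that $A_c^\top\xi_c=x^0(G_c)$. In particular, all $R_c(\xi)$ and $R'_c(\xi)$ have rank $m$ for generic $\xi$. Put $Y=U+U'$.

**Step 1: Linearization.** Apply $\delta$ to $\sum_c g_c=\sum_c g'_c$. This gives a relation of the form in Lemma B.3 for $(J,J')$. To form its symbol, replace $\delta A_c$ by $\xi v_c^\top$ and $\delta A'_c$ by $\xi v_c'^\top$. The kernel equation is

$$\sum_c\big[(\lambda_c^\top v_c)\xi+A_c\Lambda_c(A_c^\top\xi,v_c)\big]=\sum_c\big[(\lambda_c'^\top v'_c)\xi+A'_c\Lambda'_c(A_c'^\top\xi,v'_c)\big].\tag{6}$$

Taking $v_c\in\lambda_c^\perp$ and $v'_c\in\lambda_c'^\perp$ shows that the symbol's image contains $Y$ for generic $\xi$. Lemma B.3, with $n=2CM$ and $\ell=CM$, bounds its rank by $CM$. Hence $\dim Y\le CM<d$.

Call $\xi$ *good* if $\xi\notin Y$, every $P_c\xi$ is nonzero, and every $R_c(\xi)$ and $R'_c(\xi)$ has rank $m$. Good vectors form a nonempty Zariski-open set.

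We now add further relations. Suppose $\sum_cA_ch_c=\sum_cA'_ch'_c$ with all $h_c,h'_c\in H$. Apply $\delta$ and pair with $\eta\in Y^\perp$. The terms containing $\delta h_c$ or $\delta h'_c$ vanish, because their entries sum to zero. Therefore

$$\eta^\top\sum_c\big[(\delta A_c)h_c-(\delta A'_c)h'_c\big]=0.$$

For good $\xi$, some $\eta\in Y^\perp$ has $\eta^\top\xi\ne0$. The symbol equation is then

$$\sum_cv_c^\top h_c=\sum_cv_c'^\top h'_c.\tag{7}$$

Apply Lemma B.3 to all these relations together. Equations (6) and (7) have a common solution space of dimension at least $CM$.

**Step 2: A dimension count.** Fix a good $\xi$ and a solution. By (7), the maps $A_ch\mapsto v_c^\top h$ and $A'_ch\mapsto v_c'^\top h$, for $h\in H$, define one functional $y\in Y^*=\mathcal F^d/Y^\perp$. Consequently,

$$v_c=\bar A_c^\top y+\epsilon_c\mathbf 1,\qquad v'_c=\bar A_c'^\top y+\epsilon'_c\mathbf 1$$

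for some scalars $\epsilon_c,\epsilon'_c$. Since $\xi\notin Y$, equation (6) says that $(y,\epsilon,\epsilon')$ lies in the kernel of

$$(y,\epsilon,\epsilon')\mapsto\Big(\sum_c\big[(R_c(\xi)-R'_c(\xi))y+\epsilon_cP_c\xi-\epsilon'_cP'_c\xi\big],\ \sum_c(\epsilon_c-\epsilon'_c)\Big).$$

This maps $Y^*\oplus\mathcal F^{2C}$ to $Y\oplus\mathcal F$. Its kernel has dimension at least $CM$, so its cokernel has dimension at least $CM-2C+1=N-C+1$.

The annihilator of the image is identified with the space $\mathcal W(\xi)$ of all $w\in Y^*$ such that

$$\sum_cR_c(\xi)^\top w=\sum_cR'_c(\xi)^\top w,\qquad w(P_c\xi)=w(P'_e\xi)\ \text{ for all }c,e.\tag{8}$$

Restriction to $U$ maps $\mathcal W(\xi)$ into

$$\mathcal B(\xi)=\{w\in U^*:w(P_1\xi)=\dots=w(P_C\xi)\},$$

which has dimension exactly $N-C+1$.

This restriction is injective. If $w$ vanishes on $U$, then $\sum_cR'_c(\xi)^\top w=0$. The summands lie in the independent spaces $U'_c$, so each is zero. As $R'_c(\xi)$ has image $U'_c$, the functional also vanishes on $U'$.

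By dimension, **restriction is a bijection from $\mathcal W(\xi)$ onto $\mathcal B(\xi)$.** Note also that any functional on a single $U_c$ extends to an element of $\mathcal B(\xi)$.

**Step 3: The spans agree.** For $w\in\mathcal B(\xi)$, Step 2 and (8) give $\sum_eR_e(\xi)^\top w\in U'$. Choose $s\ne0$ such that $\xi+s\xi_c$ is good. By (N2), $\mathcal B(\xi+s\xi_c)=\mathcal B(\xi)$. Subtracting the two resulting inclusions gives

$$R_c(\xi_c)^\top w\in U'.$$

These vectors span $U_c$. Thus $U\subseteq U'$, and by dimension $U=U'=Y$. It follows that (8) holds for every $w\in\mathcal B(\xi)$.

**Step 4: The response matrices agree.** Fix $e$. By (8), the vector $P'_e\xi-P_1\xi$ is annihilated by $\mathcal B(\xi)$. Hence, for every good $\xi$,

$$P'_e\xi=\sum_ca_c(\xi)P_c\xi,\qquad \sum_ca_c(\xi)=1.$$

Choose a nonzero $w_c\in U^*$ that vanishes on every summand other than $U_c$. Then

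$$a_c(\xi)=\frac{w_c(P'_e\xi)}{w_c(P_c\xi)}.$$

By (N1), the denominators are independent linear forms. Clearing denominators in $\sum_ca_c=1$ shows that each denominator divides its own numerator. So each $a_c$ is constant, and $P'_e=\sum_ca_cP_c$.

By (N1), this sum has rank $m\cdot\#\{c:a_c\ne0\}$. Since $P'_e$ has rank $m$, exactly one coefficient is nonzero, and it equals $1$. The $P'_e$ are distinct, so after relabeling, $P'_c=P_c$ and $U'_c=U_c$.

**Step 5: The updates agree.** The first equation of (8) now splits over the spaces $U_c$. Since $w|_{U_c}$ is arbitrary, $R_c(\xi)=R'_c(\xi)$ for good $\xi$, and hence for all $\xi$.

The expression

$$R_c(\xi)y+(g_c^\top y)P_c\xi=A_c\Lambda_c(A_c^\top\xi,A_c^\top y)$$

is symmetric in $\xi$ and $y$, as is its primed version. With $u_c=g_c-g'_c$, subtraction gives

$$(u_c^\top y)P_c\xi=(u_c^\top\xi)P_cy.$$

Thus $u_c$ annihilates $\ker P_c$, so it lies in the row space of $P_c$. These row spaces are independent and $\sum_cu_c=0$. Hence every $u_c$ is zero. □

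### C.2 Proof of Theorem 4.2

Let $\mathcal F_0$ be the field of real rational functions in the formal derivatives of the $CM$ objectives. Let $\mathcal E$ be the subfield generated over $\mathbb R$ by the components of $\omega$ and their derivatives. We claim that every coefficient $a$ of the product over $c$ in (5) belongs to $\mathcal E$.

Otherwise $a\otimes1-1\otimes a$ is nonzero in the differential ring $\mathcal F_0\otimes_{\mathcal E}\mathcal F_0$. By (F2) and (F3), some prime differential ideal omits it. Let $\mathcal F$ be the fraction field of the quotient.

The two tensor factors give differential embeddings of $\mathcal F_0$ into $\mathcal F$ that agree on $\mathcal E$ and disagree on $a$. They define two free profiles with the same aggregate. Since $a$ is symmetric in the pairs $(g_c,P_c)$, this contradicts Proposition C.1.

There are finitely many coefficients, so they involve only a finite jet $j^k\omega$. They have a common denominator $q(j^k\omega)$ that is nonzero in $\mathcal F_0$. This proves (b), and proves (5) as a formal identity.

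Both sides of (5) are polynomials in the derivatives of the profile and the reciprocals of the rule's denominators. The identity therefore specializes to every admissible smooth profile, which proves (a).

Unique factorization recovers the factors, since they are monic in $z$. Under (1), equation (2) gives

$$f_c=(I+P_c)^{-1}g_c,\qquad S_c=b\big[(I+P_c)^{-1}-I\big].\qquad\square$$

### C.3 Proof of Corollary 4.4

For a multi-index $\gamma$, the derivative $\partial^\gamma\sum_yr(y)e^{\theta^\top\phi(y)}$ equals $\sum_yr(y)e^{\theta^\top\phi(y)}\phi(y)^\gamma$. By the hypothesis on the features, the linear map from $r$ to the $(k+1)$-jet is onto. Division by the softmax normalizer is invertible on jets. So for almost all rewards, $q\ne0$ and every $D_c$ has rank $m$ near $\theta$.

Take a second table with interior weights and the same aggregate. At every nearby point, the pairs $(f_c,S_c)$ agree under some permutation. Each permutation works on a closed set, and finitely many such sets cover a ball. Hence one permutation works on an open set.

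On that set the mean objectives differ by constants. The map $h_c=E^\top\mathbf J^c$ is a submersion, and $D'_c=D_cO(\theta)$ with $O(\theta)$ orthogonal. Locally, $h'_c$ is therefore a function of $h_c$ with orthogonal Jacobian. Such a function is a rigid motion. Thus $\mathbf J'^c=O_c\mathbf J^c+\text{constant}$ on an open set, with $O_c$ as stated. Multiplying by the normalizer and using the linear independence of distinct exponentials gives the same relation between the rewards. □

## D Proof of Theorem 4.3

Place the base point at $0$. We seek objectives $\widetilde{\mathbf J}^c$ and weight functions $\mu_c$ with $\mathbf 1^\top\mu_c=1$. Define

$$\rho_i=\sum_c\mu_c^\top\partial_i\widetilde{\mathbf J}^c-\omega_i,$$

and consider the $N+d$ equations

$$\lambda(\widetilde G_c)=\mu_c\quad(c\in[C]),\qquad \rho_1=0,\qquad \partial_1\rho_i-\partial_i\rho_1=0\quad(i\ge2).\tag{9}$$

Second derivatives cancel in the last group, so the system is first order. The original profile solves it with $\mu_c=\lambda_c$.

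**Solvability for the $\theta_1$-derivatives.** Put $x_c=\partial_1\mathbf J^c$. At the original solution, the Jacobian of (9) with respect to $(\partial_1\widetilde{\mathbf J}^c,\partial_1\mu_c)_c$ sends $(v_c,\tau_c)_c\in(\mathbb R^M\times H)^C$ to

$$\Big(\big(\Lambda_c(x_c,v_c)\big)_c,\quad \sum_c\lambda_c^\top v_c,\quad \Big(\sum_c\big[\tau_c^\top\partial_i\mathbf J^c-v_c^\top\partial_i\lambda_c\big]\Big)_{i\ge2}\Big).\tag{10}$$

Its entries are rational in the $2$-jet. To show that it is generically onto, it suffices to find one jet where it is onto.

Choose first derivatives such that

- $\Lambda_c(x_c,\cdot)$ maps $\lambda_c^\perp$ onto $H$ for every $c$;
- $\Lambda_c(x_c,\mathbf 1)\ne0$ for every $c$;
- the $\tau$-part of (10) has rank $\min(N,d-1)$.

Each condition is Zariski-open and nonempty, so they can be met together. Nonemptiness of the third is immediate. For the first two, use Lemma B.2 and $d\ge M$: every $x$ has the form $A_c^\top\xi$ for generic $A_c$, and a rotation aligns $\xi$ with the first axis without changing $G_c$.

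The kernel of $\Lambda_c(x_c,\cdot)$ is spanned by a vector $v_c^*\notin\mathbb R\mathbf 1$ with $\lambda_c^\top v_c^*=1$. The first two components of (10) are jointly onto. They vanish when $v_c=\epsilon_cv_c^*$ and $\sum_c\epsilon_c=0$.

Set $\partial_i\partial_l\mathbf J^c=0$ for $i,l\ge2$. For $i\ge2$ we then have

$$\partial_i\lambda_c=\Lambda_c(x_c,\partial_1\partial_i\mathbf J^c),$$

which can be any element of $H$. Since $v_c^*\notin\mathbb R\mathbf 1$, the vectors $z_c=(v_c^{*\top}\partial_i\lambda_c)_{i\ge2}$ can be prescribed arbitrarily.

The image of the $\tau$-part has codimension $\max(0,d-1-N)\le C-1$ in $\mathbb R^{d-1}$. Choose the $C-1$ differences $z_c-z_1$ to span a complement. Then (10) is onto.

**Construction.** Now take any analytic profile for which (10) is onto at $0$. Select $N+d$ scalar unknowns that give an invertible minor. For small $\varepsilon$, consider the data

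$$\widetilde{\mathbf J}^1=\mathbf J^1+\varepsilon\theta_2\mathbf 1,\qquad \widetilde{\mathbf J}^2=\mathbf J^2-\varepsilon\theta_2\mathbf 1,\qquad \widetilde{\mathbf J}^c=\mathbf J^c\ (c>2),\qquad\mu_c=\lambda_c.$$

Impose these data on $\{\theta_1=0\}$ for the selected unknowns, and everywhere for the others. The analytic implicit function theorem solves (9) for the $\theta_1$-derivatives of the selected unknowns. By the Cauchy–Kovalevskaya theorem, an analytic first-order system in this form, with analytic initial data, has a local analytic solution.

On $\{\theta_1=0\}$ the two perturbations cancel, so $\rho_i=0$ there for $i\ge2$. Equations (9) give $\rho_1=0$ and $\partial_1\rho_i=0$. Thus $\rho=0$ near $0$, and the new profile has aggregate $\omega$.

Its weights at $0$ are unchanged, and it is admissible for small $\varepsilon$. The second coordinates of $g_1(0)$ and $g_2(0)$ change by $+\varepsilon$ and $-\varepsilon$, while those of the other clients stay fixed. The sum of their squares changes for all small $\varepsilon\ne0$, so the multisets differ. □

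## E Proof of Theorem 4.5

Split $D_c$ into its two coordinate blocks and set

$$L_c(s)=s(D_c^\top W_sD_c+bI)=s^2X_c+bsI+Z_c,$$

where $X_c=D_{c,+}^\top D_{c,+}$ and $Z_c=D_{c,-}^\top D_{c,-}$.

**Lemma E.1.** *For generic gradients in $\mathcal T^{CM}$:*

1. *$[D_1,\dots,D_C]$ has rank $N$, and all $X_c,Z_c$ are invertible.*
2. *$\prod_c\det L_c$ has $2N$ distinct roots.*
3. *For each $c$, any $m$ of the $2m$ residues of $\Psi$ at the roots of $\det L_c$ are independent.*

*Proof.* After complexification, these conditions define a constructible set that is open in the Euclidean topology. One example therefore proves genericity.

For the adapter in the hypothesis, a merged-weight gradient $Q$ gives the factor gradients $(Q\theta_-^\top,\theta_+^\top Q)$. Every $(X,0)$ with $\theta_+^\top X=0$ arises this way, from $Q=X(\theta_-\theta_-^\top)^{-1}\theta_-$. These pairs form a space of dimension $r(n_1-r)$, and the other block is symmetric. So $\mathcal T$ contains an $N$-dimensional subspace of each block.

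We can therefore arrange condition 1 together with

$$X_c=\operatorname{diag}(u_{c,i}),\qquad Z_c=I+\varepsilon\mathbf 1\mathbf 1^\top,\qquad f_{c,+}=0,\qquad D_{c,-}^\top f_{c,-}=\mathbf 1,$$

where now $\mathbf 1\in\mathbb R^m$. Choose the $N$ numbers $u_{c,i}$ positive, distinct and different from $b^2/4$. Condition 2 holds at $\varepsilon=0$, hence for small $\varepsilon>0$.

Fix $c$ and let $L_c(z)x=0$ with $x\ne0$. Then $z\ne0$ and

$$(u_{c,i}z^2+bz+1)x_i=-\varepsilon\mathbf 1^\top x.$$

At most one of the factors in parentheses vanishes. If $\mathbf 1^\top x=0$, then $x$ would have exactly one nonzero entry, a contradiction. Hence, with $\mu=(bz+1)/z^2$,

$$x_i\propto\frac1{u_{c,i}+\mu},\qquad z^2=-\varepsilon\sum_i\frac1{u_{c,i}+\mu}.$$

So $\mu$ determines $z^2$, and then $z=(\mu z^2-1)/b$. Distinct roots thus have distinct values of $\mu$. Up to scaling, any $m$ of their null vectors form a nonsingular Cauchy matrix.

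Finally, $L_c(s)^{-1}\mathbf 1$ has a pole at $z$. Otherwise $\mathbf 1$ would lie in the range of the symmetric matrix $L_c(z)$, forcing $x^\top\mathbf 1=0$. The residue is therefore a nonzero multiple of $x$, which proves condition 3. □

**Part (a).** The weights remain interior for $s$ near $1$, so (3) applies. By Lemma E.1, $\Psi=\mathbf n_0/a_0$, where $a_0$ is monic of degree $2N$, $\deg\mathbf n_0\le2N$, and all $2N$ roots of $a_0$ are poles.

If $(a,\mathbf n)$ solves Step 2, then $a\mathbf n_0-a_0\mathbf n$ has degree at most $4N$ and vanishes at $4N+1$ points. Thus $\mathbf n/a=\Psi$, and comparing poles gives $(a,\mathbf n)=(a_0,\mathbf n_0)$.

The residues of client $c$ span the complex column space of $D_c$, and these spaces are independent. Any basis of residues therefore contains exactly $m$ from each client. By condition 3, every other residue has nonzero coefficients on exactly its own client's $m$ basis vectors. So Step 4 finds the correct groups.

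A residue of client $c$ has the form $r_z=D_cx_z$ with $L_c(z)x_z=0$ and $z\ne0$. Equivalently, $D_c^\top W_zr_z=-bx_z$. For a group, the matrix $\Xi=[x_z]$ is invertible, and

$$V=D_c\Xi,\qquad V^\top\widehat V=-b\,\Xi^\top\Xi.$$

Substitution in (4) gives $D_cD_c^\top=S_c$.

**Part (b).** The map $A\mapsto A\lambda(A^\top A)$ is smooth near interior weights, and the gradients are locally Lipschitz. Local iterates move by $O(\alpha K)$. Each normalized observation therefore has error $O(\alpha K+\nu)$.

The exact system in Step 2 has a unique solution, so it has full column rank. Its least-squares solution is locally Lipschitz in the observations. The same holds for the simple roots and their residues.

Any pivot sequence that occurs for arbitrarily small errors is, by continuity, a valid pivot sequence for the exact residues. It therefore selects a true basis. There are finitely many bases, and in each the nonzero coefficients stay separated from the zero ones. The groups are thus correct for small errors. Formula (4) is smooth because $V^\top\widehat V$ is invertible, which proves the bound.

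**Part (c).** Suppose $T$ rounds suffice on an open ball $\mathcal O\subset\mathcal T^{CM}$, and let $n=\dim\mathcal T$. A transcript consists of $T$ scalars $s$ and $T$ rescaled responses in $\mathcal T$, so it has $T(n+1)$ coordinates. The response is semialgebraic in $s$ and the gradients, even when simplex constraints become active.

The transcripts that are consistent with exactly one multiset $\{S_c\}$ from $\mathcal O$ form a semialgebraic set. By correctness, every instance in $\mathcal O$ produces such a transcript. Each such transcript corresponds semialgebraically to at most $C!$ ordered tuples. Hence the set of tuples $(S_c)_c$ arising from $\mathcal O$ has dimension at most $T(n+1)$.

That set has dimension $C\big(nm-\binom m2\big)$, since a full-rank $D_c$ is determined by $S_c$ up to an orthogonal $m\times m$ matrix. Using $n\ge m$, we obtain

$$T\ge N\,\frac{n-(m-1)/2}{n+1}\ge\frac N2.\qquad\square$$
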